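# Midpoint Methods without Viscosity and Heat Flows into Hadamard Spaces: A Criterion for Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Hadamard space, and let $P$ be the nonlinear Markov operator on $L^2(M,Y)$ defined by a measure-preserving Markov kernel on a probability space $M$. We study the explicit and implicit midpoint methods without viscosity, the Mann and proximal point iterations, and the heat flow of $P$, under the usual divergence conditions on the steps. Each converges strongly for all kernels and all initial maps if and only if $Y$ contains no *separated tower*: an infinite, uniformly separated sequence of finite sets, each lying in the closed convex hull of its predecessor. In particular, no spectral gap is needed when $Y$ is locally compact. We also construct a two-dimensional Hadamard space containing such a tower. For this target, each method fails to converge strongly for some symmetric kernel and some initial map with three values. This settles the question of strong convergence for the heat flows of Bačák and Reich.

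*Keywords.* explicit midpoint rule, viscosity approximation, nonlinear Markov operator, heat flow, convex hull, Hadamard space

## 1. Introduction

The fixed points of a nonexpansive mapping $T$ of a Hilbert space are the rest points of the equation

$$x'(t)=Tx(t)-x(t). \tag{1}$$

Discretizations of (1) therefore give fixed point algorithms. The forward and backward Euler rules give the Mann and proximal point iterations, and the implicit midpoint rule gives the iteration of Alghamdi et al. [1]. The general theorems for these methods assert weak convergence. Genel and Lindenstrauss [12] showed that the Mann iteration need not converge strongly.

The usual remedy is a viscosity term. Xu et al. [23] added one to the implicit midpoint rule, and Marino et al. [15] added one to the explicit rule. Preechasilp [17] studied the latter scheme in Hadamard spaces:

$$\begin{aligned} y_{n+1}&=\gamma_nx_n\oplus(1-\gamma_n)Tx_n,\\ x_{n+1}&=\alpha_nf(x_n)\oplus(1-\alpha_n)T\big(\beta_nx_n\oplus(1-\beta_n)y_{n+1}\big), \end{aligned} \tag{2}$$

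where $f$ is a contraction, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

For linear $T$ no remedy is needed, since averaged iterations already converge strongly [6]. The basic linear examples, Markov operators, have counterparts for maps into a Hadamard space $Y$, obtained by replacing integrals with barycenters. Equation (1) then becomes a heat flow for harmonic maps. Sturm [19] proved strong convergence of the iterates of these operators under a spectral bound on the kernel. Bačák and Reich [5] treated the proximal point iteration and the heat flow without a spectral bound. They obtained weak convergence, and strong convergence was left open. See [4, Section 5] for a survey.

**Question 1.1.** *For which targets $Y$ do the midpoint methods and heat flows of all nonlinear Markov operators converge strongly without viscosity?*

Related results suggest that every target should qualify. Austin's ergodic theorem for barycenters [2] needs no local compactness, and Ebner [10] showed that barycentric subdivision schemes converge in all Hadamard spaces as soon as they converge on the line. Here, however, there is an obstruction. Write $\operatorname{co}V$ for the closed convex hull of $V$.

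**Definition 1.2.** A *separated tower* in $Y$ is a sequence $V_0,V_1,\dots$ of nonempty finite sets such that

$$V_{k+1}\subset\operatorname{co}V_k\quad(k\ge0),\qquad \inf\{d(v,w):v\in V_j,\ w\in V_k,\ j\ne k\}>0 .$$

We prove that, for measure-preserving kernels on probability spaces and under the usual divergence conditions on the steps, the targets in Question 1.1 are exactly those without a separated tower. The criterion is the same for all the methods above. For symmetric kernels it also applies to the gradient flow of the energy. We then construct a tower in a two-dimensional Hadamard space, starting from three points.

The set $\operatorname{co}V_0$ of a tower is not compact. Gromov [13, 6.B$_1$(f)] asked whether compact subsets of Hadamard spaces have compact closed convex hulls. Basso, Krifon and Soultanis [7] gave a counterexample in the larger class of spaces with a conical bicombing. Our space gives one among Hadamard spaces. We claim no priority for this by-product, and our divergence proof uses the whole tower.

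Several ingredients are borrowed. Testing nonlinear averages against convex functions is standard in Sturm's martingale theory [20]. Cones over graphs of large girth appear in [14], and the greedy insertion of edges goes back to Erdős and Sachs [11]. Turning through angles with divergent sum and summable squares is in the spirit of [12]. The transformation in the divergence proof is an adic transformation in the sense of Vershik [22].

Section 2 describes the methods and collects the tools. Section 3 proves the criterion and constructs the tower. Section 4 treats the Dirichlet problem and returns to (2).

## 2. Preliminaries

Throughout, $(Y,d)$ is a Hadamard space, that is, a complete CAT(0) space. The point of the segment $[v,w]$ at distance $t\,d(v,w)$ from $v$ is written $(1-t)v\oplus tw$. We use the inequality

$$d^2\big(y,\tfrac12v\oplus\tfrac12w\big)\le\tfrac12d^2(y,v)+\tfrac12d^2(y,w)-\tfrac14d^2(v,w) \tag{3}$$

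and the Cauchy–Schwarz inequality [8]

$$|d^2(v',w')+d^2(v,w)-d^2(v',w)-d^2(v,w')|\le2d(v,v')d(w,w'). \tag{4}$$

Nonempty closed convex sets admit nearest-point projections, and their distance functions are convex [9, II.2]. For a nonempty finite set $V$, put $\varphi_V=d(\cdot,\operatorname{co}V)$. Since neighborhoods of convex sets are convex,

$$|\varphi_V-\varphi_{V'}|\le d_H(V,V'), \tag{5}$$

where $d_H$ is the Hausdorff distance.

**Lemma 2.1** ([9, I.5.9, II.1.15, II.3.14]). *Let $\Gamma$ be a complete, locally finite metric graph in which every cycle has length at least $2\pi$. Then the Euclidean cone over $\Gamma$, with metric*

$$d^2(su,tu')=s^2+t^2-2st\cos\min\{\pi,d_\Gamma(u,u')\},$$

*is a Hadamard space. The cone over an embedded arc of length less than $\pi$ is a convex flat sector.*

**Markov operators.** A *Markov system* is a probability space $(M,\mu)$ with a Markov kernel $p$ that preserves $\mu$. It is *symmetric* if the measure $\mu(d\omega)p(\omega,d\omega')$ on pairs is symmetric. The operator $Qu(\omega)=\int u(\omega')p(\omega,d\omega')$ is a positive contraction of $L^2(\mu)$, and

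$$\iint|u(\omega)-u(\omega')|^2p(\omega,d\omega')\mu(d\omega)=2\|u\|^2-2\langle u,Qu\rangle . \tag{6}$$

Hence $Qu=u$ exactly when $u$ is *invariant*, meaning that $u(\omega)=u(\omega')$ for almost all pairs. The orthogonal projection $\Pi$ onto the invariant functions is the conditional expectation with respect to the $\sigma$-algebra $\mathcal I$ of invariant sets.

Let $X=L^2(M,Y)$ be the space of measurable maps with separable range and square-integrable distance from a point, modulo null sets. With the metric $d_2(x,x')=\|d(x,x')\|_{L^2}$ it is a Hadamard space, and its geodesics are computed pointwise. Strong convergence means convergence in $d_2$. The *nonlinear Markov operator* is given by the barycenter

$$Px(\omega)=\operatorname*{argmin}_{y\in Y}\int d^2(y,x(\omega'))\,p(\omega,d\omega').$$

**Lemma 2.2** ([19, 21]). *The operator $P$ maps $X$ into itself. For $x,x'\in X$ and every convex Lipschitz function $\varphi:Y\to\mathbb R$, almost everywhere*

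$$d(Px,Px')\le Q\,d(x,x'),\qquad \varphi\circ Px\le Q(\varphi\circ x).$$

Thus $P$ is nonexpansive. It fixes all invariant maps, including the constant ones. If $p(\omega,\cdot)=\delta_{S\omega}$ for an invertible measure-preserving transformation $S$, then $Px=x\circ S$ is a surjective isometry.

For $\tau>0$, let $R_\tau x$ be the unique solution of $g=\frac1{1+\tau}x\oplus\frac\tau{1+\tau}Pg$. For a symmetric system, define also the continuous convex energy and its proximal mapping:

$$E(x)=\frac14\iint d^2(x(\omega),x(\omega'))\,p(\omega,d\omega')\mu(d\omega),\qquad J_\tau x=\operatorname*{argmin}_g\Big(E(g)+\frac{d_2^2(x,g)}{2\tau}\Big).$$

**Lemma 2.3** ([16, 18]; see also [3]). *The mappings $R_\tau$ and $J_\tau$ are nonexpansive. The strong limits $H_\tau x=\lim_nR_{\tau/n}^nx$ and $G_\tau x=\lim_nJ_{\tau/n}^nx$ exist and define semigroups of nonexpansive mappings.*

We call $H$ the heat flow and $G$ the gradient flow.

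**Averaging steps.** A *symbol* is a power series $a(z)$ with nonnegative coefficients of sum one. An *averaging step with symbol $a$* is a nonexpansive mapping $\Phi:X\to X$ such that

$$\varphi\circ\Phi x\le a(Q)(\varphi\circ x)\quad\text{a.e.} \tag{7}$$

for every $x\in X$ and every convex Lipschitz $\varphi$. A composition of averaging steps is an averaging step, and the symbols multiply.

For a sequence of symbols, put $a_{m,n}=a_m\cdots a_{n-1}$. Call the sequence *regular* if $a_{m,n}(z)\to0$ as $n\to\infty$, for every $m$ and every $z\ne1$ on the unit circle.

**Lemma 2.4.** *Let $t\in[0,1]$ and $\tau>0$. Each rule $x\mapsto g$ below is an averaging step with the stated symbol. The last column is sufficient for a sequence of these symbols to be regular. In (M6) and (M7) the system is assumed symmetric.*

| Method | Step | Symbol | Condition |
|---|---|---|---|
| (M1) explicit midpoint | $g=P((1-t)x\oplus tPx)$ | $z(1-t+tz)$ | $\sum t_n(1-t_n)=\infty$ |
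| (M2) implicit midpoint | $g=(1-t)x\oplus tP(\frac12x\oplus\frac12g)$ | $\frac{2-2t+tz}{2-tz}$ | $\sum t_n=\infty$ |
| (M3) Mann | $g=(1-t)x\oplus tPx$ | $1-t+tz$ | $\sum t_n(1-t_n)=\infty$ |
| (M4) proximal point | $g=R_\tau x$ | $(1+\tau-\tau z)^{-1}$ | $\sum\tau_n=\infty$ |
| (M5) heat flow | $g=H_\tau x$ | $e^{\tau(z-1)}$ | $\sum\tau_n=\infty$ |
| (M6) proximal point for $E$ | $g=J_\tau x$ | $(1+\tau-\tau z)^{-1}$ | $\sum\tau_n=\infty$ |
| (M7) gradient flow | $g=G_\tau x$ | $e^{\tau(z-1)}$ | $\sum\tau_n=\infty$ |

Method (M1) is (2) with $T=P$, $\alpha_n=0$ and $t_n=(1-\beta_n)(1-\gamma_n)$.

*Proof.* For (M1) and (M3), use Lemma 2.2 and convexity.

In (M2), $g$ exists by the contraction principle. The inequality $d_2(g,g')\le(1-\frac t2)d_2(x,x')+\frac t2d_2(g,g')$ gives nonexpansiveness. Moreover,

$$(I-\tfrac t2Q)(\varphi\circ g)\le\big((1-t)I+\tfrac t2Q\big)(\varphi\circ x).$$

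The operator on the left has a positive inverse, so (7) follows. In (M4), we obtain (7) in the same way from

$$(1+\tau)\,\varphi\circ g\le\varphi\circ x+\tau Q(\varphi\circ g). \tag{8}$$

For (M6), let $g=J_\tau x$ and consider the convex functional

$$F(h)=\frac12\iint d^2(h(\omega),g(\omega'))\,p(\omega,d\omega')\mu(d\omega)+\frac{d_2^2(x,h)}{2\tau}.$$

Put $g_s=(1-s)g\oplus sh$. The minimality of $g$, inequality (4) and symmetry give

$$0\le F(g_s)-F(g)+O(s^2)\le s\big(F(h)-F(g)\big)+O(s^2).$$

So $g$ minimizes $F$. Thus $g(\omega)$ is almost everywhere the barycenter of $(\delta_{x(\omega)}+\tau g_*p(\omega,\cdot))/(1+\tau)$, and Jensen's inequality for barycenters [21] gives (8).

Methods (M5) and (M7) follow by passing to the limit, since $(I+\frac\tau n(I-Q))^{-n}\to e^{\tau(Q-I)}$.

Finally, let $|z|=1$ and $b=1-\operatorname{Re}z>0$. Regularity follows from

$$|1-t+tz|^2=1-2t(1-t)b,\qquad \Big|\frac{2-2t+tz}{2-tz}\Big|^2\le1-\frac49tb,$$

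together with $|1+\tau-\tau z|\ge1+\tau b$ and $|e^{\tau(z-1)}|=e^{-\tau b}$. □

The next lemma is the classical linear theory in the form we need.

**Lemma 2.5.** *For a regular sequence and fixed $m$, $(1-z)a_{m,n}(z)\to0$ uniformly on the closed unit disc. If $Q$ is a linear contraction of a Hilbert space, then $a_{m,n}(Q)$ converges strongly to the orthogonal projection onto $\ker(I-Q)$.*

*Proof.* On the circle, $|(1-z)a_{m,n}(z)|$ decreases to zero. Dini's theorem and the maximum principle give the first claim. By von Neumann's inequality, $\|a_{m,n}(Q)(I-Q)\|\to0$. The second claim follows because the range of $I-Q$ is dense in $\ker(I-Q)^\perp$. □

The last lemma extracts a tower from a sequence of measures.

**Lemma 2.6.** *Let $\nu_0,\nu_1,\dots$ be probability measures with finite first moment on a separable Hadamard space. Suppose that for each nonempty finite set $V$ there is a number $L_V$ such that*

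$$\int\varphi_V\,d\nu_n\ge L_V\ \text{ for all }n,\qquad\int|\varphi_V-L_V|\,d\nu_n\to0. \tag{9}$$

*If $r=\inf_yL_{\{y\}}>0$, then the space contains a separated tower.*

*Proof.* We construct sets $V_k$ with $L_{V_k}<r/3$. By separability there is a finite set $V_0$ with $\int d(\cdot,V_0)\,d\nu_0<r/3$, and then $L_{V_0}<r/3$.

Given $V_0,\dots,V_k$, choose $s$ with $L_{V_k}<s<r/3$, and let

$$O=\{y:\varphi_{V_k}(y)<s,\ \ d(y,v)>2r/3\text{ for all }v\in V_0\cup\dots\cup V_k\}.$$

By (9), $\nu_n(O)\to1$. Fix $y_0\in O$. Then

$$\int d(\cdot,O)\,d\nu_n\le L_{\{y_0\}}\nu_n(O^c)+\int|d(\cdot,y_0)-L_{\{y_0\}}|\,d\nu_n\to0.$$

Hence there are $n$ and a finite set $W\subset O$ with $\int d(\cdot,W)\,d\nu_n<r/3-s$.

Let $V_{k+1}$ be the projection of $W$ onto $\operatorname{co}V_k$. Each point moves by less than $s$. Therefore $V_{k+1}$ is at distance at least $r/3$ from all the earlier sets, and

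$$L_{V_{k+1}}\le\int d(\cdot,V_{k+1})\,d\nu_n<r/3.\qquad\square$$

## 3. Main Results

We consider the iteration

$$x_{n+1}=\Phi_nx_n,\qquad x_0\in L^2(M,Y), \tag{10}$$

where $\Phi_n$ is an averaging step with symbol $a_n$.

**Theorem 3.1.** *Let $Y$ be a Hadamard space and let $\{a_n\}$ be a regular sequence of symbols.*

(a) *Suppose that $Y$ contains no separated tower. Then for every Markov system, every choice of the steps $\Phi_n$ and every $x_0$, the sequence (10) converges strongly to a fixed point of $P$.*

(b) *Suppose that $Y$ contains a separated tower $\{V_k\}$. Choose either of the forms*

$$p(\omega,\cdot)=\delta_{S\omega},\qquad p(\omega,\cdot)=\tfrac12(\delta_{S\omega}+\delta_{S^{-1}\omega}). \tag{11}$$

*Then there are an ergodic invertible measure-preserving transformation $S$ of a probability space $M$ and a map $x_0:M\to V_0$ such that, for every choice of the steps $\Phi_n$, the sequence (10) has no strongly convergent subsequence.*

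*Proof of (a).* **Step 1: convex functions of the iterates converge.** Let $V$ be nonempty and finite, and put $u_n=\varphi_V\circ x_n$. By (7),

$$0\le u_n\le a_{m,n}(Q)u_m\qquad(n>m).$$

Since $\Pi Q=\Pi$, the functions $\Pi u_n$ decrease to an invariant function $L_V\ge0$, almost everywhere and in $L^2$. We have

$$(u_n-L_V)^+\le|a_{m,n}(Q)u_m-\Pi u_m|+(\Pi u_m-L_V).$$

Let $n\to\infty$, using Lemma 2.5, and then let $m\to\infty$. This gives $(u_n-L_V)^+\to0$ in $L^2$.

Since $\int(u_n-L_V)\,d\mu\ge0$, the negative parts tend to zero in $L^1$. They are bounded by $L_V$, so they also tend to zero in $L^2$. Thus

$$\varphi_V\circ x_n\to L_V\quad\text{in }L^2(\mu). \tag{12}$$

**Step 2: a sufficient condition for convergence.** Let $Y_0$ be a separable closed convex set containing the ranges of all the $x_n$, and let $\{y_i\}$ be dense in $Y_0$. We claim that $\{x_n\}$ converges to a fixed point of $P$ whenever

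$$\inf_iL_{\{y_i\}}=0\quad\text{a.e.} \tag{13}$$

Let $h_N(\omega)$ be the first of $y_1,\dots,y_N$ that minimizes $L_{\{y_i\}}(\omega)$. This map is invariant, so $Ph_N=h_N$. By (12),

$$\lim_nd_2(x_n,h_N)=\Big\|\min_{i\le N}L_{\{y_i\}}\Big\|_{L^2}.$$

Under (13), the right side tends to zero as $N\to\infty$. Hence $\{x_n\}$ is Cauchy, and its limit is also the limit of the fixed points $h_N$. This proves the claim.

**Step 3: verification of (13).** Let $\nu_n^\omega$ be a regular conditional distribution of $x_n$ given $\mathcal I$. It exists because $Y_0$ is complete and separable, and it has finite first moment for almost every $\omega$. For each nonempty finite $V\subset\{y_i\}$, almost everywhere

$$\int\varphi_V\,d\nu_n^\omega\ge L_V(\omega),\qquad \int|\varphi_V-L_V(\omega)|\,d\nu_n^\omega=\Pi\big(|\varphi_V\circ x_n-L_V|\big)(\omega).$$

The last expression tends to zero in $L^1$ by (12). There are countably many such $V$. Along one diagonal subsequence, therefore, (9) holds for all of them at almost every $\omega$. By (5), it then holds for all nonempty finite $V\subset Y_0$, with $L_V(\omega)$ extended by continuity.

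The space $Y_0$ contains no separated tower, so Lemma 2.6 gives (13).

*Proof of (b).* Let $r>0$ be the separation constant of the tower, and let $\Delta$ be the diameter of $\operatorname{co}V_0$.

**Step 4: reduction to midpoints.** For a finite set $V$, put $V^{(0)}=V$, and let $V^{(j+1)}$ consist of the midpoints of pairs of points of $V^{(j)}$, with equal points allowed. These finite sets increase, and their union is dense in $\operatorname{co}V$.

Put $V_0'=V_0$, and suppose that $d_H(V_i',V_i)<r/4$. By (5), each point of $V_{i+1}$ is at distance less than $r/4$ from $\operatorname{co}V_i'$. So there are $j_i\ge1$ and $V_{i+1}'\subset(V_i')^{(j_i)}$ with $d_H(V_{i+1}',V_{i+1})<r/4$.

Insert the sets $(V_i')^{(j)}$, $0<j<j_i$, between $V_i'$ and $V_{i+1}'$. We obtain finite sets $W_0=V_0,W_1,\dots$ in $\operatorname{co}V_0$, infinitely many of which are at mutual distance at least $r/2$. For each $k$ there are maps $l_0,l_1:W_{k+1}\to W_k$ with

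$$w=\tfrac12l_0(w)\oplus\tfrac12l_1(w)\qquad(w\in W_{k+1}).$$

**Step 5: choice of scales.** For a kernel of the chosen form (11),

$$a_{m,n}(Q)u=\sum_{j\in\mathbb Z}c_j^{m,n}\,u\circ S^j,$$

where $c^{m,n}$ is a probability on $\mathbb Z$ that does not depend on $S$. Its Fourier series is $a_{m,n}(z)$ for the first form and $a_{m,n}(\operatorname{Re}z)$ for the second. By Lemma 2.5, this tends to zero at every root of unity other than $1$. Hence $c^{m,n}$ becomes equidistributed modulo every positive integer as $n\to\infty$.

Choose $\eta_k\in(0,1)$ with $\sum_k\Delta\sqrt{7\eta_k}\le r/8$. Put $n_0=0$ and $N_0=1$. Given $n_k$ and $N_k$, choose successively:

1. $n_{k+1}>n_k$ such that $c^{n_k,n_{k+1}}$ gives mass at most $\frac12+\eta_k$ to every union of $N_k$ residue classes modulo $2N_k$;
2. a positive integer $K_k$ such that this probability gives mass at most $\eta_k$ to $\{|j|>K_k\}$;
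3. a multiple $N_{k+1}$ of $2N_k$ with $2K_k\le\eta_kN_{k+1}$.

**Step 6: the transformation.** Consider the sequences of probabilities $\theta_k$ on $W_k$ that satisfy

$$\theta_k=\tfrac12(l_0)_*\theta_{k+1}+\tfrac12(l_1)_*\theta_{k+1}. \tag{14}$$

They form a nonempty compact convex set, being an inverse limit of simplices. Fix an extreme point of this set.

Give $M_k=\{0,\dots,N_k-1\}\times W_k$ the product of the uniform measure and $\theta_k$. Map $M_{k+1}$ to $M_k$ by

$$(i,w)\mapsto(i\bmod N_k,\ l_e(w)),\qquad e=\lfloor i/N_k\rfloor\bmod2.$$

This map preserves measure, by (14) and because $2N_k$ divides $N_{k+1}$. Let $(M,\mu)$ be the inverse limit, and write its points as $\omega=(i_k,w_k)_{k\ge0}$.

If $i_k<N_k-1$, then $i_{k+1}<N_{k+1}-1$, and $(i_{k+1}+1,w_{k+1})$ maps to $(i_k+1,w_k)$. Almost every $\omega$ has such an index $k$. Define $S\omega$ to be the point whose $k$th coordinate is $(i_k+1,w_k)$ for all large $k$. Subtracting one defines the inverse almost everywhere.

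For $i<N_k-1$, the map $S$ carries the cylinder over $(i,w)\in M_k$ onto the cylinder over $(i+1,w)$. Up to a null set, every cylinder is a countable disjoint union of cylinders of this kind. So $S$ preserves $\mu$.

The transformation $S$ is also ergodic. Otherwise, conditioning on a nontrivial invariant set and on its complement would give two distinct invariant probabilities. On each $M_k$ they would again be products with the uniform measure. They would thus express $\{\theta_k\}$ as a proper convex combination of two distinct solutions of (14).

**Step 7: the iteration follows the sets $W_k$.** Put $g_k(\omega)=w_k$ and $x_0=g_0$. Let $\Psi_k=\Phi_{n_{k+1}-1}\circ\dots\circ\Phi_{n_k}$. We show that

$$d_2^2(\Psi_kg_k,g_{k+1})\le7\eta_k\Delta^2. \tag{15}$$

Suppose first that $K_k\le i_{k+1}<N_{k+1}-K_k$, and write $v_e=l_e(w_{k+1})$ for $e=0,1$. For $|j|\le K_k$, the point $g_k(S^j\omega)$ is $v_0$ or $v_1$ according to the parity of $\lfloor(i_{k+1}+j)/N_k\rfloor$. Each parity corresponds to $N_k$ residue classes of $j$ modulo $2N_k$.

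Apply (7) to the finitely many functions $d(\cdot,v)$, $v\in W_k$. By Step 5, for almost every such $\omega$,

$$d(\Psi_kg_k(\omega),v_e)\le\tfrac12d(v_0,v_1)+2\eta_k\Delta\qquad(e=0,1).$$

Since $w_{k+1}$ is the midpoint of $v_0$ and $v_1$, inequality (3) gives

$$d^2(\Psi_kg_k(\omega),w_{k+1})\le2\eta_k\Delta^2+4\eta_k^2\Delta^2\le6\eta_k\Delta^2.$$

The remaining $\omega$ form a set of measure at most $\eta_k$. On that set, (7) bounds the same distance by $\Delta$. This proves (15).

The mappings $\Psi_k$ are nonexpansive, so induction gives

$$d_2(x_{n_k},g_k)\le\sum_{j<k}\Delta\sqrt{7\eta_j}\le r/8.$$

Infinitely many of the $g_k$ are at mutual distance at least $r/2$. Hence $\{x_n\}$ is not Cauchy.

Finally, suppose that a subsequence converges to some $x$. Then (12) gives $L_{\{y_i\}}=d(x,y_i)$, so (13) holds. Steps 1 and 2 used no assumption on $Y$, so the whole sequence converges. This is a contradiction. □

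**Corollary 3.2.** *Fix one of the methods (M1)–(M7), with parameters satisfying the condition in Lemma 2.4. For a Hadamard space $Y$, the following are equivalent:*

(i) *the method converges strongly for every symmetric Markov system and every $x_0\in L^2(M,Y)$;*

(ii) *$Y$ contains no separated tower.*

*For (M1)–(M5), the equivalence remains true if (i) ranges over all Markov systems, or only over the isometries $x\mapsto x\circ S$. The same statements hold for the flows in continuous time.*

*Proof.* Combine Theorem 3.1 and Lemma 2.4. For the flows, apply part (a) to every increasing unbounded sequence of times, and part (b) to the integer times. □

Condition (ii) holds whenever finite sets have compact closed convex hulls. This covers locally compact Hadamard spaces, Hilbert spaces, complete $\mathbb R$-trees, and finite products of these. Note that $L^2(M,Y)$ is generally not locally compact even when $Y$ is.

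We now show that (ii) can fail.

**Theorem 3.3.** *There is a separable two-dimensional Hadamard space, locally compact except at one point, that contains a separated tower with $|V_0|=3$.*

*Proof.* We build a metric graph $\Gamma$ whose cycles have length at least $2\pi$, and take its cone.

**Step 1: many distant directions.** Start with a circle of length $5\pi/2$. Mark $2^{34}$ equally spaced points, let $s$ be their spacing, and put $\ell=\pi-s/2$. Join each antipodal pair of marked points by a new arc of length $\ell$.

A cycle with exactly one new arc has length at least $\ell+5\pi/4>2\pi$. A cycle with two or more has length at least $2(\ell+s)>2\pi$. The $2^{33}$ midpoints of the new arcs are at mutual distance at least $\ell+s$.

Divide these midpoints into pairs, and join each pair by a further arc of length $\ell$. A cycle through one of these arcs contains a path in the previous graph between two distinct midpoints. Its length is therefore at least $2\ell+s=2\pi$. For the same reason, the midpoints of the last arcs are at mutual distance at least $2\pi$.

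Call this finite graph $\Gamma_*$, and call the set of these last $2^{32}$ midpoints $U_{32}$.

**Step 2: doubling the number of directions.** For $k\ge32$, put $\delta_k=8\pi/k$. Given a set $U_k$ of $2^k$ vertices, we attach $2^{k+1}$ arcs of length $2\delta_k$, one at a time, subject to two rules:

- each arc joins two points of $U_k$ at distance at least $2\pi$ in the current graph;
- each point of $U_k$ is an endpoint of at most eight of these arcs.

The midpoints of these arcs are new vertices and form $U_{k+1}$. The first rule keeps every cycle of length at least $2\pi$.

We check that the next arc can always be attached. Fewer than $2^{k+1}$ arcs have been attached at this stage. So more than $2^{k-1}$ points of $U_k$ are *available*, in the sense that they are endpoints of fewer than eight of them. Choose an available point $u$.

A shortest path of length less than $2\pi$ from $u$ to a point of $U_k$ uses no edge of $\Gamma_*$. Indeed, it would have to enter and leave $\Gamma_*$ at distinct points of $U_{32}$. All other edges have length at least $\delta_k$, and at most ten of them meet at any vertex. The path therefore has fewer than $k/4$ edges, and the number of its possible endpoints, including $u$, is at most

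$$10^{k/4+1}<2^{k-1}\qquad(k\ge32).$$

So some available point is at distance at least $2\pi$ from $u$, as required.

**Step 3: the cone.** Let $\Gamma$ be the union of these graphs. It is connected and locally finite, and its cycles have length at least $2\pi$.

Define a height function to be $0$ on $\Gamma_*$, to be $\sum_{32\le j<k}\delta_j$ on $U_k$, and to be linear on edges. It is $1$-Lipschitz. Since $\sum\delta_k=\infty$, each bounded set lies in a finite subgraph, so $\Gamma$ is complete. The height function also gives

$$d_\Gamma(U_k,U_l)\ge\sum_{j=k}^{2k-1}\delta_j\ge4\pi\qquad(l\ge2k). \tag{16}$$

By Lemma 2.1, the cone $Y$ over $\Gamma$ is a Hadamard space. It is a countable union of flat sectors, so it is separable and two-dimensional. It is locally compact away from its apex $o$.

**Step 4: the tower.** Let $V_0$ consist of the points of radius one over three equally spaced points of the original circle.

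In a flat sector of angle less than $\pi$, a segment joining nonzero points of the two boundary rays meets every intermediate ray at positive radius. Apply this to the three arcs of length $5\pi/6$ of the circle, and then to the two families of arcs in Step 1. We obtain a set $Z_{32}\subset\operatorname{co}V_0$ with one nonzero point over each vertex of $U_{32}$. Let $\rho>0$ be the smallest radius in this set.

Suppose that $Z_k$ has one nonzero point over each vertex of $U_k$. For $u\in U_{k+1}$, take the two points of $Z_k$ over the ends of the arc with midpoint $u$. If their radii are $b$ and $b'$, the segment between them meets the ray over $u$ at radius

$$\frac{2bb'}{b+b'}\cos\delta_k\ge\min\{b,b'\}\cos\delta_k.$$

Let $Z_{k+1}$ consist of these intersection points. Then $Z_{k+1}\subset\operatorname{co}Z_k$. Since $\delta_k\le\pi/4$ and $\sum\delta_k^2<\infty$, all the radii are at least

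$$\rho_\infty=\rho\prod_{k\ge32}\cos\delta_k>0.$$

Put $V_i=Z_{2^{i+4}}$ for $i\ge1$. By (16), these sets are at mutual distance at least $2\rho_\infty$. The finite set $V_0$ is disjoint from $V_1$. By the height function, it is at distance at least one from each $V_i$ with $i\ge2$. Thus $\{V_i\}$ is a separated tower. □

Theorems 3.1 and 3.3 together give the following.

**Corollary 3.4.** *Let $Y$ be the space of Theorem 3.3. For each method (M1)–(M7), with parameters satisfying the condition in Lemma 2.4, there are a symmetric Markov system and an initial map with three values for which no subsequence of the iterates converges strongly. In particular, the heat flow and the gradient flow of the energy need not converge strongly, although harmonic maps exist.*

**Remark 3.5.** The numbers two and three are the smallest possible. A Hadamard space of dimension at most one is an $\mathbb R$-tree and has no separated tower. If $x_0$ has two values, then (7) keeps every iterate in the segment between them, and the proof of Theorem 3.1(a) applies with that segment as $Y_0$.

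## 4. Applications

We first consider the Dirichlet problem of [5, 19]. Let $\mu$ now be $\sigma$-finite, let $p$ be a symmetric Markov kernel, and let $D\subset M$ be measurable. Let $h:M\to Y$ be a measurable map with separable range and finite energy.

The maps $x$ with $x=h$ outside $D$ and $d(x,h)\in L^2(\mu)$ form a Hadamard space $X_h$, and all of them have finite energy. Define a nonexpansive mapping of $X_h$ by $P_Dx=Px$ on $D$ and $P_Dx=h$ elsewhere. Its fixed points are the solutions of the Dirichlet problem. Methods (M1)–(M5) are defined for $P_D$ exactly as for $P$.

**Theorem 4.1.** *Suppose that the Dirichlet problem has a solution. Assume that $Y$ contains no separated tower, or that $D$ contains no invariant set of finite positive measure. Then methods (M1)–(M5) for $P_D$, under the conditions in Lemma 2.4, converge strongly to a solution from every $x_0\in X_h$.*

*Proof.* Let $g$ be a solution, and put $Q_Du=1_DQ(1_Du)$. Then $d(P_Dx,g)\le Q_D\,d(x,g)$. The computations of Lemma 2.4, applied to $d(x,g)$ in place of $\varphi\circ x$, give

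$$d(x_n,g)\le a_{0,n}(Q_D)\,d(x_0,g). \tag{17}$$

By Lemma 2.5, the right side converges in $L^2$ to some $w\ge0$ with $Q_Dw=w$. This function vanishes outside $D$, and it is invariant by (6). So for $\varepsilon>0$, the set $A=\{w>\varepsilon\}$ is an invariant subset of $D$ of finite measure. Under the second assumption $w=0$, and we are done.

Assume now that $Y$ has no separated tower. Fix $y\in Y$ and put $v=d(g,y)$. On $A$ we have $v\le Qv$. Since $g$ has finite energy, $v(\omega')-v(\omega)$ is integrable over pairs in $A$, and its integral is zero by symmetry. Hence $Qv=v$ on $A$.

For each $c>0$ it follows that $Q\min\{v,c\}\le\min\{v,c\}$ on $A$, and integration forces equality. So $v$ is invariant on $A$.

The set $B=\{w>\varepsilon,\ v\le1/\varepsilon\}$ is therefore invariant and of finite measure, and $x_0|_B\in L^2(B,Y)$. Restriction to $B$ commutes with each step. If $\mu(B)>0$, Theorem 3.1(a) shows that the restricted iterates converge to a fixed point. Extend this fixed point by $g$ outside $B$, obtaining a solution $g_\varepsilon$. If $\mu(B)=0$, put $g_\varepsilon=g$. By (17),

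$$\limsup_nd_2(x_n,g_\varepsilon)\le\|w1_{M\setminus B}\|_{L^2}.$$

The right side tends to zero with $\varepsilon$. Hence $\{x_n\}$ converges to a solution. □

Corollary 3.4, with $D=M$ and $h$ constant, shows that the two alternative assumptions cannot both be omitted.

We finally return to (2), with $t_n=(1-\beta_n)(1-\gamma_n)$ and $\sum t_n(1-t_n)=\infty$. For an affine isometry of a Hilbert space with a fixed point, summable $\alpha_n$ still give strong convergence. This follows from Lemma 2.5, since the viscosity terms are then a summable perturbation. In Hadamard spaces, the condition $\sum\alpha_n=\infty$ is needed for a strong limit to exist, even for isometries.

**Corollary 4.2.** *Let $\alpha_n\in[0,1)$ and $\beta_n,\gamma_n\in[0,1]$ satisfy $\sum\alpha_n<\infty$ and $\sum t_n(1-t_n)=\infty$. Then there are a Hadamard space, a surjective isometry $T$ with a fixed point, a constant mapping $f$ and a starting point for which (2) has no strongly convergent subsequence.*

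*Proof.* Let $Y$ be the cone of Theorem 3.3. Theorem 3.1(b) gives an isometry $Tx=x\circ S$ of $L^2(M,Y)$ and a bounded orbit $\{\tilde x_n\}$ of (M1) with no convergent subsequence. Let $f$ send every map to the constant map $o$.

Dilations of the cone commute with $T$ and with geodesic combinations. So the orbit of (2) starting at $\tilde x_0$ is

$$x_n=\Big(\prod_{j<n}(1-\alpha_j)\Big)\tilde x_n.$$

The factor converges to a positive number, and the claim follows. □

## 5. Conclusions

For nonlinear Markov operators over probability spaces, and under the stated conditions on the steps, one property of the target decides whether the midpoint methods, proximal iterations and heat flows always converge strongly without viscosity. That property is the absence of a separated tower. It holds for all locally compact targets and fails for a two-dimensional cone.

We have not determined whether every finite set with a noncompact closed convex hull gives rise to a separated tower. If it does, the criterion is equivalent to compactness of the closed convex hulls of finite sets.
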